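# A short proof of Engau's nondominance conditions for ideal-symmetric convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Engau's sufficient conditions for nondominance with respect to ideal-symmetric convex cones, for outcome sets whose ideal point is finite and not itself an outcome. The proof consists of one orthogonal decomposition and one use of the Cauchy-Schwarz inequality. It applies to any number $m\ge 2$ of criteria and needs no convexity. Like the original proof, it uses a sign condition on the supporting normal. This condition is missing from the original statement, and examples show that it cannot be omitted in general. A converse with nonstrict inequality is obtained for cone-convex outcome sets, and Engau's second theorem, on concave bicriteria problems, is also proved directly.

**Keywords** Multicriteria optimization · Variable domination structures · Ideal-symmetric cones · Bishop-Phelps cones · Supporting hyperplanes

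## 1 Introduction

In multicriteria optimization, the tradeoffs that a decision maker accepts may depend on the outcome under consideration. The domination structures of Yu (1974) express this dependence by attaching a set of directions to each outcome (for a book-length account, see Eichfelder 2014). Engau (2008) proposes to use circular cones whose axes point from the ideal point to the respective outcomes. The main theorem of that paper (Theorem 1) certifies nondominance in the convex bicriteria case by a quadratic inequality for the normal of a supporting line. Its proof introduces three angles, identifies one as the sum of the other two, and applies the addition formula for the cosine. The case of more than three criteria is left open there (Remark 11). A second theorem treats the concave bicriteria case.

Unless they are half-spaces, these cones belong to the class of Bishop and Phelps (1963), which remains a common tool for scalarization (Günther et al. 2024). The work closest to this paper concerns their duals. Jahn (2009) describes the dual of a Bishop-Phelps cone as the closed cone generated by a ball. Golubin (2014, Lemma 1 and Proposition 5) computes the dual of a circular cone in any dimension, using a Lagrange multiplier to reduce to the plane, and deduces a weighted sum condition for a constant cone. Either description offers a second route to Engau's conditions, also in higher dimensions. One determines the dual cone and its interior, translates the quadratic inequality into membership in these sets, applies weighted sum scalarization, and treats half-spaces separately.

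The objective of this paper is a proof that needs neither angles nor dual cones. Engau's inequality just bounds the component of the cone axis parallel to the supporting hyperplane. Once it is read in this way, a single estimate gives both parts of the theorem, including the half-space case. The estimate is the Cauchy-Schwarz inequality, which also underlies the elementary inclusion in Jahn's description. The contribution is thus the direct argument, and no new property of Bishop-Phelps cones is claimed.

Sections 2 and 3 fix the terminology and the assumptions. Section 4 begins with the proof of the main theorem, which uses no auxiliary result, and continues with two supplements and the concave case. Section 5 contains examples, and Sect. 6 concludes.

## 2 Terminology and definitions

Let $m\ge2$, and let $\mathbb R^m$ carry the Euclidean inner product and norm. Inequalities between vectors are componentwise, and $\mathbb R^m_{\geqq}=\{c\in\mathbb R^m:c\geqq0\}$. A set $S\subset\mathbb R^m$ is *$\mathbb R^m_{\geqq}$-convex* if $S+\mathbb R^m_{\geqq}$ is convex, and *$\mathbb R^m_{\geqq}$-concave* if $S-\mathbb R^m_{\geqq}$ is convex. Throughout, $Y\subset\mathbb R^m$ is a nonempty set of outcomes, and smaller values are preferred.

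**Definition 1** Let $\mathcal D=\{D(y):y\in Y\}$ be a family of cones. An outcome $y\in Y$ *dominates* $y^\circ\in Y$ if $y^\circ-y\in D(y^\circ)\setminus\{0\}$. The outcomes that no outcome dominates form the *nondominated set* $\mathrm N(Y,\mathcal D)$. The choice $D(y)=\mathbb R^m_{\geqq}$ for all $y$ gives the *Pareto set*, denoted by $P$.

**Definition 2** The *ideal point* $z$ of $Y$ has the components $z_i=\inf\{y_i:y\in Y\}$. An outcome is *partially ideal* if it agrees with $z$ in at least one component.

## 3 Model assumptions

The standing assumption and the cones are those of Engau (2008).

**Assumption 1** The ideal point is finite, and $z\notin Y$.

For $y\in Y$, write $\bar y=y-z$ and $\bar y_{\min}=\min_i\bar y_i$. From now on, $\mathcal D$ consists of the *ideal-symmetric cones*
$$D_\gamma(y)=\{d\in\mathbb R^m:\langle d,\bar y\rangle\ge\gamma\|d\|\bar y_{\min}\},\qquad 0<\gamma\le1 .$$
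The parameter $\gamma$ may depend on $y$, since only its value at the outcome being tested matters.

**Notation 1** For the outcome $y^\circ\in Y$ being tested, let $a=\bar y^\circ$ and $r=\gamma\bar y^\circ_{\min}$. Then
$$D_\gamma(y^\circ)=\{d:\langle a,d\rangle\ge r\|d\|\}.$$

Note that $0\le r\le a_i$ for all $i$. Also $r<\|a\|$, because $a\ne0$ and $\|a\|^2\ge2r^2$.

**Definition 3** A vector $n\ne0$ is a *supporting normal* at $y^\circ\in Y$ if $\langle n,y-y^\circ\rangle\ge0$ for all $y\in Y$. It is *strict* if this inequality is strict for all $y\in Y\setminus\{y^\circ\}$, and *oriented* if $\langle n,\bar y^\circ\rangle\ge0$.

*Remark 1* Every supporting normal $n\geqq0$ is oriented. This includes every normal that supports $Y+\mathbb R^m_{\geqq}$ at $y^\circ$. Orientation is not listed among the hypotheses of Engau's Theorem 1, but it is asserted in the first display of its proof, as $0\le\cos\eta$. Without it, both parts of that theorem can fail (Examples 1 and 2). Proposition 1 gives conditions under which it may nevertheless be dropped.

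## 4 Characterization of the nondominated set

The following is Engau's Theorem 1 with the orientation made explicit. The original hypotheses that $m=2$, that $P$ is $\mathbb R^2_{\geqq}$-convex, and that $y^\circ\in P$ are not needed.

**Theorem 1** *Let $Y\subset\mathbb R^m$ satisfy Assumption 1, let $0<\gamma\le1$, and let $n$ be an oriented supporting normal at $y^\circ\in Y$. Then $y^\circ\in\mathrm N(Y,\mathcal D)$ in each of the following cases:*

(i) $\langle n,\bar y^\circ\rangle^2+\gamma^2\|n\|^2(\bar y^\circ_{\min})^2>\|n\|^2\|\bar y^\circ\|^2$;

(ii) $\langle n,\bar y^\circ\rangle^2+\gamma^2\|n\|^2(\bar y^\circ_{\min})^2\ge\|n\|^2\|\bar y^\circ\|^2$, *and $n$ is strict.*

*Proof* Scale $n$ to unit length and write $a=p+tn$ with $t=\langle n,a\rangle\ge0$. Since $\|p\|^2=\|a\|^2-t^2$, the inequalities in (i) and (ii) say that $\|p\|<r$ and $\|p\|\le r$, respectively. In particular, $t>0$, because $r<\|a\|$. For $y\in Y\setminus\{y^\circ\}$, the vector $d=y^\circ-y$ satisfies $\langle n,d\rangle\le0$, so
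$$\langle a,d\rangle=\langle p,d\rangle+t\langle n,d\rangle\le\|p\|\|d\|\le r\|d\|. \tag{1}$$
The second inequality is strict in case (i), and the first is strict in case (ii). Hence $d\notin D_\gamma(y^\circ)$. □

This completes the proof of the main theorem. The next two propositions examine its hypotheses. The first shows that, in Engau's convex bicriteria setting with $Y$ closed, orientation can matter only for part (ii) at a partially ideal outcome.

**Proposition 1** *Let $Y\subset\mathbb R^2$ be closed and satisfy Assumption 1, let $P$ be $\mathbb R^2_{\geqq}$-convex, and let $y^\circ\in P$. Then Theorem 1 (i) holds for supporting normals that are not oriented. So does Theorem 1 (ii) if $y^\circ$ is not partially ideal.*

*Proof* For each $y\in Y$ there is $u\in P$ with $u\leqq y$, namely a minimizer of $u_1+u_2$ over the compact set $\{u\in Y:z\leqq u\leqq y\}$.

Keep the notation of the previous proof, but now with $t<0$. From $tn_i=a_i-p_i\ge r-\|p\|\ge0$ it follows that $n\leqq0$. Moreover, $y^\circ$ is not partially ideal in either case, since (i) gives $r>0$.

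Suppose that $y$ dominates $y^\circ$. Then $\langle n,y-y^\circ\rangle>0$. In case (ii) this is assumed, and in case (i) equality would give $\langle a,d\rangle=\langle p,d\rangle<r\|d\|$ for $d=y^\circ-y$. Choose $u\in P$ with $u\leqq y$, so that also $\langle n,u-y^\circ\rangle>0$. As $u$ and $y^\circ$ are distinct Pareto outcomes, the coordinates can be numbered so that $u_1<y_1^\circ$ and $u_2>y_2^\circ$. Since $y_2^\circ>z_2$, there is also $v\in P$ with $v_2<y_2^\circ$, and hence $v_1>y_1^\circ$.

The open segment between $u$ and $v$ therefore contains a point $w=y^\circ+s(1,1)$. It satisfies $s(n_1+n_2)=\langle n,w-y^\circ\rangle>0$, so $s<0$. By convexity $w\in P+\mathbb R^2_{\geqq}$, which contradicts $y^\circ\in P$. □

The second proposition shows that the nonstrict inequality is necessary for $\mathbb R^m_{\geqq}$-convex outcome sets. It uses the standard property of the point $p$ of a closed convex cone $K$ nearest to $a$, namely that $\langle a-p,p\rangle=0$ and $\langle a-p,k\rangle\le0$ for all $k\in K$ (Moreau 1962).

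**Proposition 2** *Let $Y\subset\mathbb R^m$ be $\mathbb R^m_{\geqq}$-convex and satisfy Assumption 1, and let $y^\circ\in\mathrm N(Y,\mathcal D)$. Then some supporting normal $n\geqq0$ at $y^\circ$, not necessarily strict, satisfies the inequality in Theorem 1 (ii).*

*Proof* Let $K$ be the closure of the cone generated by the convex set $y^\circ-Y-\mathbb R^m_{\geqq}$. For $c\geqq0$ one has $\langle a,c\rangle\ge r\sum_ic_i\ge r\|c\|$. Together with nondominance, this gives
$$\langle a,y^\circ-y-c\rangle\le r\|y^\circ-y\|-r\|c\|\le r\|y^\circ-y-c\|\qquad\text{for all }y\in Y .$$
Hence $\langle a,k\rangle\le r\|k\|$ for all $k\in K$.

Let $p$ be the point of $K$ nearest to $a$, and let $n=a-p$. Then $\|p\|^2=\langle a,p\rangle\le r\|p\|$, so $\|p\|\le r<\|a\|$ and $n\ne0$. Taking $k=-c$ and $k=y^\circ-y$ in $\langle n,k\rangle\le0$ shows that $n\geqq0$ and that $n$ is a supporting normal. Finally, $p$ is the component of $a$ orthogonal to $n$, so $\|p\|\le r$ is the required inequality. □

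The last result is Engau's Theorem 2. The idea of comparing outcomes with the segment from $y^\circ$ to a lexicographic minimum is taken from the original proof. The version below needs only one such segment and no figure. Of the original compactness hypothesis, it retains only the existence of the two points that occur in the statement.

**Theorem 2** *Let $Y\subset\mathbb R^2$ satisfy Assumption 1, let $\gamma=1$, and let $P$ be $\mathbb R^2_{\geqq}$-concave. Suppose that the minima*
$$z_1^1=\min\{y_1:y\in Y,\ y_2=z_2\},\qquad z_2^2=\min\{y_2:y\in Y,\ y_1=z_1\}$$
*exist, and put $z^1=(z_1^1,z_2)$ and $z^2=(z_1,z_2^2)$. Let $y^\circ\in P$ and $\bar y_j^\circ=\bar y^\circ_{\min}$. Then $y^\circ$ is nondominated exactly when $y^\circ-z^j\notin D_1(y^\circ)$.*

*Proof* By symmetry, let $j=1$, so that $r=a_1$ and $a_2>0$. The cone $D=D_1(y^\circ)$ is described by
$$a_2d_2\ge a_1(\|d\|-d_1), \tag{2}$$
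and the right-hand side is nonnegative and nonincreasing in $d_1$. The vector $g=y^\circ-z^1$ has $g_2=a_2>0$. Thus, if $g\in D$, then $z^1$ dominates $y^\circ$.

Conversely, let $d=y^\circ-y\in D\setminus\{0\}$ with $y\in Y$. If $a_1=0$, then $g\in D$ by (2). Otherwise $d_2>0$, since $d_2\le0$ in (2) forces $d=(\|d\|,0)$, contrary to $y^\circ\in P$. As $y_2\ge z_2$, it follows that $s=d_2/g_2\in(0,1]$.

The point $w=y^\circ-sg$ has $w_2=y_2$ and lies on the segment between the Pareto outcomes $y^\circ$ and $z^1$. By concavity, $w\leqq q$ for some $q\in P$. Then $w_1\le y_1$, because otherwise $y\leqq q$ and $y\ne q$. Hence $sg_1\ge d_1$ and $sg_2=d_2$. By (2), $sg\in D$, and so $g\in D$. □

## 5 Examples

In all three examples $z=0$. The first two satisfy the hypotheses printed in Engau's Theorem 1, but their normals are not oriented. They also show that the two restrictions in Proposition 1, on partially ideal outcomes and on closedness, cannot simply be removed.

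*Example 1* Let $Y=P=\{(s,1-s):0\le s\le1\}$, $y^\circ=(1,0)$, and $n=(-1,0)$. Then $n$ is a strict supporting normal, and the inequality in (ii) reads $1\ge1$ for every $\gamma$. However, $D_\gamma(y^\circ)=\{d:d_1\ge0\}$, so $(0,1)$ dominates $y^\circ$.

*Example 2* Let $\gamma=\frac14$, $y^\circ=(1,1)$, and
$$Y=\{y^\circ\}\cup\{(s,\tfrac32):0<s<\tfrac12\}\cup\{(\tfrac32,s):0<s<\tfrac12\}.$$
Then $P=\{y^\circ\}$ is $\mathbb R^2_{\geqq}$-convex, $n=(-1,-1)$ is a strict supporting normal, and the inequality in (i) reads $4+\frac18>4$. However, $(\frac1{10},\frac32)$ dominates $y^\circ$, because $d=(\frac9{10},-\frac12)$ satisfies $\langle a,d\rangle=\frac25>\frac14\|d\|$.

The final example computes an entire nondominated set for an arbitrary number of criteria.

*Example 3* Let $e=(1,\dots,1)$ and $Y=\{y\in\mathbb R^m:\|y-e\|\le1\}$. A unit vector $n$ is a supporting normal only at $y^\circ=e-n$, where it is strict. There $p=e-\langle n,e\rangle n$ and $r=\gamma(1-\max_in_i)$. Theorem 1 (ii) and Proposition 2 give the two inclusions in
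$$\mathrm N(Y,\mathcal D)=\Big\{e-n:\ n\geqq0,\ \|n\|=1,\ m-\langle n,e\rangle^2\le\gamma^2\big(1-\max_in_i\big)^2\Big\}.$$
For $m=2$ and $\gamma=1$, the last condition becomes $|n_1-n_2|\le1-\max_in_i$, or $\max_in_i\le\frac45$. This is the arc with $\frac15\le y_1,y_2\le\frac25$ in Example 3 of Engau (2008).

## 6 Conclusion

Engau's quadratic condition compares $\gamma\bar y^\circ_{\min}$ with the length of the component of $\bar y^\circ$ parallel to the supporting hyperplane. For an oriented normal, this observation reduces the main theorem to the single estimate (1), in every dimension $m\ge2$. For $\mathbb R^m_{\geqq}$-convex outcome sets, the nonstrict condition is also necessary for some nonnegative supporting normal. The result for concave Pareto sets remains restricted to two criteria and $\gamma=1$, as in the original.
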